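# The Optimal Mean Cost of Reweighting a Uniformly Ergodic Black-Box Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The Importance Markov chain turns a kernel targeting an instrumental distribution into a sampler for a reweighted target, with a total variation error that decays geometrically under suitable conditions. We determine how far this rate can be improved. The kernel is a black box that may be restarted from any visited state, its worst-case mixing time is at most a known $\tau$, and the cost is the mean number of transitions.

For an atomless instrumental distribution and bounded weights of variance $\chi^2>0$, the optimal cost of error $\delta$ from a stationary start is of order $\tau\sqrt{\chi^2\log(1/\delta)}$ as $\delta\to0$. The best error therefore has Gaussian decay in the mean cost, and no exact sampler has bounded mean cost. From an arbitrary start, weights bounded by $M$ can be handled at cost $O(\tau(M+\log(1/\delta)))$, whereas the Importance Markov chain may need order $\tau M\log(1/\delta)$. Our bounds are non-asymptotic and extend to unbounded weights. They match up to universal constants and a factor two in $\delta$ whenever the truncated weights have variance at least one.

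## 1. Introduction

A basic task in Monte Carlo simulation is to sample from a target $\pi$ by means of an instrumental distribution $\tilde\pi$ and the weight $\varrho=\mathrm d\pi/\mathrm d\tilde\pi$. If independent draws from $\tilde\pi$ are available and $\varrho\le M$, rejection sampling does this exactly with $M$ draws on average. Block and Polyanskiy [5] treated unbounded weights by truncation and proved nearly matching lower bounds.

Often $\tilde\pi$ is accessible only through a Markov kernel $Q$. The Importance Markov chain (IMC) of Andral, Douc, Marival and Robert [1] then repeats each state of a trajectory a random number of times, with mean proportional to its weight. It needs no knowledge of the inner workings of $Q$. Under drift, minorization and moment conditions, its output converges geometrically in total variation, which improves on the $O(1/n)$ error of importance resampling. Bertholom, Douc and Roueff [4] have since given moment conditions for its geometric and polynomial ergodicity with independent proposals. For independent candidates, lower bounds on selection rules also appear in [11].

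Is geometric decay the best that a black-box kernel allows? We answer this for all procedures that call $Q$ from visited states and return a visited state. Suppose that $\tilde\pi$ is atomless and that $Q$ has worst-case mixing time at most a known $\tau$. Let $M_\delta$ be the level at which truncating $\varrho$ removes mass $\delta$, and let $v_\delta$ be the variance of the truncated weight. If $\delta\le1/4$ and $v_\delta\ge1$, the least mean number of transitions that guarantees error $\delta$ is of order

$$
\tau\Big(M_\delta+\sqrt{v_\delta\log(1/\delta)}\Big)\ \text{ from a stationary start},\qquad
\tau\big(M_\delta+\log(1/\delta)\big)\ \text{ from an arbitrary start},
$$

up to a factor two in $\delta$. The stationary case is that of updating an existing draw, for instance after a change of prior. To our knowledge, neither characterization was known.

Several of our ingredients have a history. Bernoulli factories were introduced for sampling the invariant law of a regenerative process [2]; see also [7]. Here we assume no observable regeneration, and the target is not the invariant law. Splitting a distribution into a cheap part and a rare expensive part is central to Göbel, Liu, Manurangsi and Pappik [8], who handle the expensive part with oracles that compute probabilities. We have no such oracle. Restarts from visited states are studied in [3] for a different task, identifying a hidden initial state. Our lower bound uses the broadcast process on a tree [6] and a factorization of $z^{d(i,j)}$ that goes back to Pytlik and Szwarc [13].

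We proceed in three steps.

1. We modify the rejection kernel of [1] by doubling its mass (Section 3), and use it to build a sampler with restarts (Section 4).
2. We prove matching lower bounds. At $\tau=1$ they already hold for reversible kernels whose density with respect to $\tilde\pi$ lies in $[1/2,3/2]$ (Section 5).
3. We compare the optimal cost with that of the IMC on an example (Section 6).

## 2. Notations

Let $(\mathsf X,\mathcal X)$ be a standard Borel space carrying probability measures $\pi\ll\tilde\pi$. We write $[a:b]=\{a,\dots,b\}$, $d_{TV}(\mu,\nu)=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$ and $\operatorname{osc}f=\sup f-\inf f$. The letters $c,C$ denote positive universal constants that may change from line to line. For $\delta\in(0,1/4]$, put

$$
L=\log(1/\delta),\qquad M_\delta=\min\{m\ge1:\tilde\pi((\varrho-m)^+)\le\delta\},\qquad v_\delta=\operatorname{Var}_{\tilde\pi}(\varrho\wedge M_\delta).
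$$

Note that $v_\delta\le\min(M_\delta,M_\delta^2/4)$. We also write $\chi^2=\operatorname{Var}_{\tilde\pi}(\varrho)$.

For an integer $\tau\ge1$, let $\mathcal Q_\tau$ be the set of Markov kernels $Q$ such that

$$
\tilde\pi Q=\tilde\pi,\qquad \sup_x d_{TV}(Q^\tau(x,\cdot),\tilde\pi)\le1/4 .
$$

A *sampler* is given a state $X_0$ and an independent random seed $U$. Having seen $X_0,\dots,X_{n-1}$, it either stops, or chooses $a_n\in[0:n-1]$ and receives $X_n\sim Q(X_{a_n},\cdot)$. After $T$ transitions it returns $X_I$ for some $I\le T$. Its decisions are measurable functions of $U$ and of the states seen. They may depend on $\pi,\tilde\pi,\tau,\delta$, but not on $Q$. This covers the IMC, thinning followed by rejection, Metropolis–Hastings with a $\tilde\pi$-reversible proposal $Q$, and particle methods that move by $Q$.

The *cost* of a sampler is $\mathbb E[T]$ and its *error* is $d_{TV}(\mathrm{Law}(X_I),\pi)$. Let $\mathcal C^{\rm st}_\tau(\delta)$ be the infimum of the numbers $n$ such that some sampler has cost at most $n$ and error at most $\delta$ for every $Q\in\mathcal Q_\tau$ when $X_0\sim\tilde\pi$. Define $\mathcal C^{\rm any}_\tau(\delta)$ in the same way, with both requirements imposed from every starting point.

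## 3. The doubled rejection kernel

### 3.1 Formal definition

A *$p$-coin* is a Bernoulli variable of mean $p$. We use the following result of Huber [9, Theorem 1].

**(F)** *Given $a>1$ and $\epsilon\in(0,1)$, there is an algorithm that turns independent $p$-coins into an $ap$-coin whenever $ap\le1-\epsilon$. It does not know $p$ and uses at most $9.5\,a/\epsilon$ coins on average.*

Throughout, the mean costs of nested procedures are multiplied using Wald's identity.

Let $S$ be a sub-Markovian kernel on a space $\mathsf Y$. A *run* from $y$ returns a point of $\mathsf A$ with probability $S(y,\mathsf A)$, and a cemetery point $\dagger$ with the remaining probability. Functions vanish at $\dagger$. If $S(\cdot,\mathsf Y)\le1/4$, the *doubled chain* $(\zeta_m)_{m\ge0}$ is the killed Markov chain with kernel $2S$. For bounded $f$,

$$
\mathbb E[2^{-m}f(\zeta_m)]=S^mf(\zeta_0).\tag{1}
$$

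Thus a sum of powers of $S$ becomes a geometric average. This is a kernel version of the power series device of Nacu and Peres [12].

**Lemma 1.** *Assume that $S(\cdot,\mathsf Y)\le1/4$ and that each run uses at most $b$ transitions of $Q$. The doubled chain visits at most two states on average before it is killed, and it can be simulated at cost at most $80b$.*

*Proof.* At $y$, the success of a run is a $p$-coin with $p=S(y,\mathsf Y)$. By (F), a $2p$-coin takes at most 38 runs on average. If it shows 0, kill the chain. Otherwise, make fresh runs until one succeeds and move to the point returned. This simulates $2S(y,\cdot)$ with at most $38+2$ runs on average. Each step kills the chain with probability at least $1/2$. ∎

### 3.2 Application to sampling

We make the following assumptions.

**(H1)** $Q\in\mathcal Q_\tau$, with $\tau$ known.

**(H2)** We can evaluate a measurable function $w:\mathsf X\to[0,M]$ with $Z:=\tilde\pi(w)\in[1/2,1]$ and $\operatorname{Var}_{\tilde\pi}(w)\le v$. The bounds $M\ge1$ and $v\le M$ are known.

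The value of $Z$ need not be known, and $v=M$ is always admissible. Our aim is to sample from $\pi_w=w\tilde\pi/Z$.

The kernel $K=Q^\tau$ has Dobrushin coefficient at most $1/2$. Hence

$$
\operatorname{osc}(K^jf)\le2^{-j}\operatorname{osc}f,\qquad |K^jf-\tilde\pi(f)|\le2^{-j}\operatorname{osc}f .\tag{2}
$$

For an integer $k\ge M$, define

$$
\bar K=\frac1k\sum_{j=k+1}^{2k}K^j,\qquad q=\bar Kw .
$$

Then $\tilde\pi(q)=Z$, and (2) gives $|q-Z|\le2^{-k}$.

**Lemma 2.** *Assume (H1) and (H2). There is a procedure $\mathrm{Trial}(x)$, of cost at most $160k\tau$, that returns a point of $\mathsf A$ with probability $\bar K(w\mathbf 1_{\mathsf A})(x)/8$ for every $\mathsf A\in\mathcal X$, and otherwise returns $\dagger$.*

*Proof.* Define a run from $(i,y)\in[0:2k]\times\mathsf X$ as follows. Generate a $K$-chain $Y_i=y,Y_{i+1},\dots,Y_{2k}$. Mark each time $j>\max(i,k)$ independently with probability $w(Y_j)/(8k)$. Return the first marked pair $(j,Y_j)$, or $\dagger$ if there is none. The resulting kernel $S$ is a space-time version of the rejection kernel of [1].

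By (2), the mean number of marks is at most $(kZ+M)/(8k)\le1/4$, so Lemma 1 applies with $b=2k\tau$. The measure $S^m((0,x),\cdot)$ is the defective law of the $m$-th marked pair. Therefore

$$
\sum_{m\ge1}S^m\big((0,x),[0:2k]\times\mathsf A\big)=\tfrac18\bar K(w\mathbf 1_{\mathsf A})(x).
$$

Start the doubled chain at $(0,x)$, choose $m\ge1$ independently with probability $2^{-m}$, and return the second coordinate of $\zeta_m$, or $\dagger$ if the chain has been killed. The claim follows from (1). ∎

Repeating $\mathrm{Trial}(x)$ until it succeeds gives a draw from $H(x,\mathrm dy)=\bar K(x,\mathrm dy)w(y)/q(x)$. Since $\tilde\pi\bar K=\tilde\pi$,

$$
\int\tilde\pi(\mathrm dx)\,\frac{q(x)}Z\,H(x,\cdot)=\pi_w .\tag{3}
$$

It remains to reweight the starting point by $q/Z$. This function is close to one, but we cannot evaluate it.

## 4. The restarted sampler

### 4.1 Correcting the starting point

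We will keep the starting point with probability $1-\phi$ and otherwise replace it by a draw from a compensating distribution. Given $\delta\in(0,1/4]$, set

$$
\ell=\lceil\log_2(40/\delta)\rceil,\quad k=\big\lceil\max\{M,\sqrt{v\ell},\log_2(600\ell)\}\big\rceil,\quad \phi=\min(1,k/\ell),\quad r=\lceil600/\phi\rceil .
$$

Since $v\le M$ and $r\le600\ell\le2^k$, these choices give

$$
v\le k\phi,\qquad \phi\ell\le k,\qquad r2^{-k}\le1,\qquad |q-Z|\le\phi/600 .\tag{4}
$$

The key step is an unbiased estimator whose whole range is small.

**Lemma 3.** *Assume (H1) and (H2). Given visited states $x,x'$, one can generate, at cost at most $C\tau k/\phi$, a random variable $D$ such that $|D|\le\phi$ and $\mathbb E[D]=q(x)-q(x')$.*

*Proof.* See Appendix A.1. ∎

Define

$$
p(x,x')=q(x')+\frac{q(x)-q(x')}{\phi}.
$$

By (4), $|p-Z|\le1/200$. In particular, $1/20\le p/9\le1$.

**Lemma 4.** *Under (H1) and (H2), a $p(x,x')/9$-coin can be generated at cost at most $C\tau k/\phi$.*

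*Proof.* With probability $1/5$, generate $D$ and then a $(1+D/\phi)/2$-coin. Otherwise, record whether $\mathrm{Trial}(x')$ succeeds, which is a $q(x')/8$-coin. The result is a $(1+p)/10$-coin. Apply (F) to its complement with $a=10/9$ and $\epsilon=1/20$. This gives a $(1-p/9)$-coin, whose complement is the required coin. ∎

### 4.2 Error and cost

**Algorithm 1** (restarted sampler).

1. Set $X\leftarrow X_0$.
2. With probability $\phi$, repeat the following until the coin shows 1:
   - draw $X$ and $X'$ independently from $K^\ell(X_0,\cdot)$;
   - generate a $p(X,X')/9$-coin.
3. Repeat $\mathrm{Trial}(X)$ until it succeeds, and return its result.

**Theorem 1.** *Assume (H1) and (H2), and let $\delta\in(0,1/4]$. From every starting point, Algorithm 1 has cost at most*

$$
C\tau\big(M+\sqrt{vL}+\log L\big).
$$

*The law of its output is within $\delta+d_{TV}(\mathrm{Law}(X_0),\tilde\pi)$ of $\pi_w$ in total variation.*

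*Proof.* Once entered, the loop of Step 2 makes at most 20 passes on average. Step 3 makes at most 32 trials on average. By Lemmas 2 and 4 and by (4), the cost is at most

$$
C\tau\big(k+\phi(\ell+k/\phi)\big)\le C\tau k,
$$

which proves the first claim.

For the second, it suffices to treat $X_0\sim\tilde\pi$. Consider the ideal algorithm in which $X$ and $X'$ are drawn independently from $\tilde\pi$ in Step 2. The accepted $X$ then has density

$$
\frac1Z\int p(x,x')\,\tilde\pi(\mathrm dx')=1+\frac{q(x)/Z-1}{\phi}
$$

with respect to $\tilde\pi$. Mixing this density with the constant density 1, in proportions $\phi$ and $1-\phi$, gives $q/Z$. By (3), the ideal output has law $\pi_w$ exactly.

By (2), each real draw in Step 2 can be coupled with an ideal one, with failure probability at most $2^{-\ell}$. There are at most 40 such draws on average. The two outputs thus differ with probability at most $40\cdot2^{-\ell}\le\delta$. ∎

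**Remark 1.** Suppose also that $d_{TV}(Q^b(x,\cdot),\tilde\pi)\le A\lambda^b$ for all $b$, with $\lambda\in(0,1)$. Run $b$ burn-in steps and take $\delta=\lambda^b$. As $b\to\infty$ with $w$, $\tau$ and $\lambda$ fixed, the error is at most $(A+1)\lambda^b$ and the cost is $b+O(\sqrt b)$. Bounded reweighting thus loses nothing in the geometric rate of the instrumental chain.

## 5. Lower bounds

### 5.1 Nearly independent kernels

We now assume:

**(H3)** The measure $\tilde\pi$ has no atoms.

Let $\mathcal R$ be the set of kernels

$$
Q_{z,\theta}(x,\mathrm dy)=\big(1+z\,\theta(x)\theta(y)\big)\,\tilde\pi(\mathrm dy),
$$

where $z\in[0,1/2]$ and $\theta:\mathsf X\to\{-1,1\}$ is measurable with $\tilde\pi(\theta)=0$. These kernels are reversible. They belong to $\mathcal Q_1$, because $d_{TV}(Q_{z,\theta}(x,\cdot),\tilde\pi)=z/2$. The case $z=0$ is independent sampling.

**Theorem 2.** *Assume (H3) and let $\delta\in(0,1/4]$. Consider a sampler with error at most $\delta$ for every $Q\in\mathcal R$ when $X_0\sim\tilde\pi$, and put $t=1+\sup_{Q\in\mathcal R}\mathbb E^Q_{\tilde\pi}[T]$. Then:*

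*(i) $t\ge M_\delta$;*

*(ii) $t\ge c\sqrt{v_\delta L}$;*

*(iii) $t\ge\log_2(1/\delta)$, if the error is also at most $\delta$ from every starting point.*

*Proof.* See Appendix A.2. ∎

Part (i) is the usual obstruction for independent proposals; compare [5]. The main assertion is (ii). Its proof associates with the sampler a polynomial $F(z)$, which measures how the output responds to a hidden sign $\theta$ slightly correlated with the weight. Accuracy forces $F$ to be almost equal to a positive constant on $[0,1/2]$, while Wald's identity forces $F(1)=0$. The mean cost limits how abruptly $F$ can pass from one value to the other.

### 5.2 The optimal cost

**Theorem 3.** *Assume (H3). Let $\tau\ge1$ and $\delta\in(0,1/4]$, and suppose that $v_\delta\ge1$. Then*

$$
c\,\mathcal C^{\rm st}_\tau(2\delta)\le\tau\Big(M_\delta+\sqrt{v_\delta L}\Big)\le C\,\mathcal C^{\rm st}_\tau(\delta),
$$

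$$
c\,\mathcal C^{\rm any}_\tau(2\delta)\le\tau\big(M_\delta+L\big)\le C\,\mathcal C^{\rm any}_\tau(\delta).
$$

*Proof.* For the left inequalities, take $w=\varrho\wedge M_\delta$. Then $Z\ge1-\delta$ and $\pi\ge Z\pi_w$, so $d_{TV}(\pi_w,\pi)\le\delta$. Theorem 1 and $\log L\le\sqrt{v_\delta L}$ give the stationary bound. From an arbitrary start, first make $\tau\lceil\log_2(2/\delta)\rceil$ burn-in steps. Then apply Theorem 1 with $\delta/2$, and use $\sqrt{v_\delta L}\le M_\delta+L$.

For the right inequalities, let $\alpha=\min(1,3/\tau)$. For $Q\in\mathcal R$, the lazy kernel $Q'=(1-\alpha)\mathrm{Id}+\alpha Q$ belongs to $\mathcal Q_\tau$. This is clear if $\alpha=1$. Otherwise it follows from $Q'(x,\cdot)\ge\alpha\tilde\pi/2$ and $(1-\alpha/2)^\tau\le e^{-3/2}<1/4$.

A call to $Q'$ can be answered by calling $Q$ with probability $\alpha$. A sampler for $\mathcal Q_\tau$ of cost at most $n$ therefore gives a sampler for $\mathcal R$ with the same error guarantee and

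$$
t\le1+3n/\tau .\tag{5}
$$

Since $v_\delta\ge1$, we have $M_\delta\ge2$, and so $t\ge2$ by Theorem 2(i). Thus $n\ge\tau t/6$, and Theorem 2 gives both bounds. ∎

**Corollary 1.** *Assume (H3) and $\pi\ne\tilde\pi$.*

*(i) No sampler is exact for every $Q\in\mathcal R$ with cost bounded over $\mathcal R$, even from a stationary start.*

*(ii) If $\varrho$ is bounded, then for all sufficiently small $\delta$,*

$$
c\,\tau\sqrt{\chi^2\log(1/\delta)}\le\mathcal C^{\rm st}_\tau(\delta)\le C\,\tau\sqrt{\chi^2\log(1/\delta)} .
$$

*Proof.* As $\delta\downarrow0$, $\varrho\wedge M_\delta$ increases to $\varrho$ almost everywhere, so $v_\delta\to\chi^2\in(0,\infty]$. Theorem 2(ii) then gives (i). Together with (5), it gives the lower bound in (ii). The upper bound is Theorem 1 with $w=\varrho$ and $v=\chi^2$. ∎

## 6. Toy example: conditioning on an event

Let $M\ge2$, and let $\mathsf A$ be the union of disjoint sets $\mathsf A_1,\mathsf A_2$, each of $\tilde\pi$-measure $1/(2M)$. Take $\pi=\tilde\pi(\cdot\mid\mathsf A)$, so that $\varrho=M\mathbf 1_{\mathsf A}$. By Theorem 1, error $\delta$ costs $O(\tau(M+\sqrt{ML}))$ from a stationary start.

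The IMC discards the states outside $\mathsf A$ and replicates those inside. We allow any tuning parameter $\kappa$, and any replication law of mean $\kappa M$ that is the same at all points of $\mathsf A$. This includes the variance-optimal choice of [1].

**Proposition 1.** *For every $\tau$ there is a $Q\in\mathcal Q_\tau$ with the following property. Start any such IMC from $\tilde X_0\sim\tilde\pi$, and fix an index $i$. If its $i$-th output takes $n$ transitions on average, then this output has error at least $\frac14e^{-6n/(M\tau)}$.*

*Proof.* Let $\gamma=1-4^{-1/\tau}$, and let $\nu$ be the probability measure proportional to $(\gamma\mathbf 1_{\mathsf A_1}+\mathbf 1_{\mathsf X\setminus\mathsf A_1})\tilde\pi$. Put $Q(x,\cdot)=(1-\gamma)\delta_x+\gamma\nu$ on $\mathsf A_1$, and $Q(x,\cdot)=\nu$ elsewhere. Then $\tilde\pi Q=\tilde\pi$ and $Q(x,\cdot)\ge\gamma\nu$, so $Q\in\mathcal Q_\tau$.

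Let $\sigma_j\ge1$ be the time of the $j$-th visit to $\mathsf A$, and put $p_j=\mathbb P(\tilde X_{\sigma_j}\in\mathsf A_1)$ and $\lambda=(1-\gamma)/(1+\gamma)$. Since $\nu(\mathsf A_1\mid\mathsf A)=(1-\lambda)/2$,

$$
p_1=\frac1{2M}+\Big(1-\frac1M\Big)\frac{1-\lambda}2,\qquad p_{j+1}=\frac{1-\lambda}2+\lambda p_j .
$$

Hence $\frac12-p_j=\frac12(1-1/M)\lambda^j\ge\lambda^j/4$. Markov's inequality for the number of visits gives $\mathbb P(\sigma_j\le m)\le m/(Mj)$, so $\mathbb E[\sigma_j]\ge Mj/2$.

The $i$-th output is $\tilde X_{\sigma_J}$, where $J$ is independent of the trajectory. Therefore $\mathbb E[J]\le2n/M$. By Jensen's inequality, the error is at least $\lambda^{2n/M}/4$. Finally, $\lambda\ge(1-\gamma)^2\ge e^{-3/\tau}$. ∎

The IMC thus needs at least $\frac16\tau M\log(1/(4\delta))$ transitions on this example, even after a perfect burn-in.

**Remark 2.** It matters that cost is measured on average. Under a hard cap of $n$ transitions, even independent draws miss $\mathsf A$ with probability $(1-1/M)^{n+1}$, so the error cannot decay faster than geometrically.

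## 7. Conclusion

The geometric rate of the Importance Markov chain is not the limit of black-box reweighting. For a uniformly ergodic kernel and bounded weights, restarts make the weight bound and $\log(1/\delta)$ enter the mean cost as a sum instead of a product. From a stationary start, the dependence on accuracy drops further to $\sqrt{\log(1/\delta)}$. For an atomless $\tilde\pi$ and $\pi\ne\tilde\pi$, no sampler improves on this order.

These results concern a single draw and say nothing about the asymptotic variance of ergodic averages. Algorithm 1 also needs more information than the IMC: bounds on the mixing time and on the weights, and the normalizing constant within a factor two. Its constants are large, and its purpose is to show that the lower bounds are attained.

## Appendix A. Postponed proofs

### A.1 Proof of Lemma 3

**A second moment bound.** Let $f=w-Z$, and let $(Y_i)$ be a $K$-chain started at any point $y$. We claim that for integers $0\le a\le b\le a+k$,

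$$
\mathbb E\Big[\Big(\sum_{i=a+1}^bf(Y_i)\Big)^2\Big]\le14kv+8M^22^{-a}.\tag{6}
$$

The measure $\tilde\pi(\mathrm dx)\,|K^n(x,\cdot)-\tilde\pi|(\mathrm dx')$ has marginals bounded by $2^{1-n}\tilde\pi$ and $2\tilde\pi$. The Cauchy–Schwarz inequality therefore gives $|\tilde\pi(fK^nf)|\le2^{1-n/2}v$, which is Ibragimov's covariance bound [10]. Moreover, $|fK^nf|\le M^22^{-n}$. By (2),

$$
\mathbb E[f(Y_i)f(Y_{i+n})]=K^i(fK^nf)(y)\le2^{1-n/2}v+2M^22^{-i-n}.
$$

Summing twice the right-hand side over $i\in[a+1:b]$ and $n\ge0$ proves (6).

**An auxiliary process.** Consider $r$ successive blocks of $2k$ steps. In each block, two independent $K$-chains start afresh from $x$ and $x'$. At step $j\in[k+1:2k]$ of a block, we collect the reward $w(Y_j)-w(Y'_j)$. The time index and the current pair of states form a Markov process with a finite horizon.

From a state $\zeta$ of this process, let $\Sigma$ be the total reward still to come, and put $u(\zeta)=\mathbb E_\zeta[\Sigma]$. At the initial state $\zeta_0$,

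$$
u(\zeta_0)=rk\,\big(q(x)-q(x')\big).
$$

By (2), a block in progress contributes at most $M$ to $|u|$, and each block not yet started contributes at most $M2^{-k}$. The contributions of different blocks, and of the two chains within a block, are independent. Using (6) and $r2^{-k}\le1$, we obtain for every $\zeta$

$$
|u(\zeta)|\le2M,\qquad \operatorname{Var}_\zeta(\Sigma)\le V:=28rkv+32M^2 .
$$

Let $\Sigma_n$ be the reward collected in the first $n$ steps from $\zeta$. Adding to $\Sigma_n$ the value of $u$ at the state reached, and subtracting $u(\zeta)$, gives a martingale with terminal value $\Sigma-u(\zeta)$. With $B=4M+2\sqrt V$, Doob's inequality yields

$$
\mathbb P_\zeta\Big(\max_n|\Sigma_n|>B\Big)\le1/4 .\tag{7}
$$

**The estimator.** Define a run from $\zeta$ by following the process until $|\Sigma_n|>B$. It returns the state reached, or $\dagger$ if this never happens before the process ends. Let $S$ be the kernel of this run and $G$ the reward it collects. Then $|G|\le B+M$, and $S$ has mass at most $1/4$ by (7).

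Put $g(\zeta)=\mathbb E_\zeta[G]$. The strong Markov property gives $u=g+Su$, and hence $u=\sum_{m\ge0}S^mg$.

Simulate the doubled chain from $\zeta_0$. From each $\zeta_m\ne\dagger$, make one fresh run and call its reward $G_m$. Set

$$
D=\frac1{rk}\sum_{m:\,\zeta_m\ne\dagger}2^{-m}G_m .
$$

By (1), $\mathbb E[D]=u(\zeta_0)/(rk)=q(x)-q(x')$. Using $M\le k$, $v\le k\phi$ and $r\ge600/\phi$,

$$
|D|\le\frac{2(B+M)}{rk}\le\frac{33M+22\sqrt{rkv}}{rk}\le\frac{33}r+22\sqrt{\frac\phi r}\le\phi .
$$

A run uses at most $4rk\tau$ transitions. By Lemma 1, the total cost is at most $82\cdot4rk\tau\le C\tau k/\phi$. ∎

### A.2 Lower bounds

#### A.2.1 Preliminary results

We assume $t<\infty$ and fix an integer $N\ge1$. We *truncate* the sampler: if it has not stopped after $N-1$ transitions, it stops and returns $X_0$. For $Q\in\mathcal R$ and $X_0\sim\tilde\pi$, this changes the output with probability at most $t/N$. From now on, $T$ and $I$ refer to the truncated sampler.

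After time $T$, add dummy calls with $a_n=0$, so that $X=(X_0,\dots,X_{N-1})$ is always defined. The edges $\{a_n,n\}$ form a tree on $[0:N-1]$, whose graph distance we denote by $d$.

Under the reference probability $\mathbb P$, let the $X_n$ be independent with law $\tilde\pi$, and independent of $U$. Independently of $(U,X)$, draw a uniform sign $s_0$ and independent signs $\omega_1,\dots,\omega_{N-1}$ of mean $z\in[0,1/2]$. Set $s_n=s_{a_n}\omega_n$. Given $(U,X)$, the vector $s$ is a broadcast process on the tree:

$$
\mathbb P(s=\sigma\mid U,X)=2^{-N}\prod_{n=1}^{N-1}(1+z\sigma_{a_n}\sigma_n),\qquad \mathbb E[s_is_j\mid U,X]=z^{d(i,j)}.\tag{8}
$$

The first lemma shows that a rapidly oscillating $\theta$ acts as a hidden label, although the sampler sees the states in full.

**Lemma 5.** *Assume (H3), and let $g:\mathsf X\to[-1,1]$ be measurable with $\tilde\pi(g)=0$. There are functions $\theta_m:\mathsf X\to\{-1,1\}$ with $\tilde\pi(\theta_m)=0$ and $\pi(\theta_m)\to\pi(g)$ such that, for every bounded measurable $\Psi$,*

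$$
\mathbb E^{Q_{z,\theta_m}}_{\tilde\pi}\Big[\Psi\big(U,X,(\theta_m(X_n))_{n<N}\big)\Big]\longrightarrow\mathbb E\Big[\Psi(U,X,s)\prod_{n<N}\big(1+s_ng(X_n)\big)\Big].
$$

*Proof.* Take increasing finite $\sigma$-fields $\mathcal G_m$ that generate $\mathcal X$. By (H3), we can choose $\theta_m$ with values $\pm1$ and with the same $\tilde\pi$-integral as $g$ on each atom of $\mathcal G_m$. Then $\tilde\pi(f\theta_m)=\tilde\pi(fg)$ whenever $f$ is $\mathcal G_j$-measurable and $m\ge j$. By density, $\tilde\pi(f\theta_m)\to\tilde\pi(fg)$ for all $f\in L^1(\tilde\pi)$. Taking $f=\varrho$ gives $\pi(\theta_m)\to\pi(g)$.

The same argument applies to $\mathcal G_j^{\otimes N}$. For each $\sigma\in\{-1,1\}^N$, the function $\prod_n(1+\sigma_n\theta_m(x_n))$ converges to $\prod_n(1+\sigma_ng(x_n))$ when integrated against any element of $L^1(\tilde\pi^{\otimes N})$.

Under $Q_{z,\theta_m}$, the pair $(U,X)$ has density $\prod_{n\ge1}(1+z\theta_m(X_{a_n})\theta_m(X_n))$ with respect to its reference law. Since $\mathbf 1_{\{\theta_m(x)=\sigma_n\}}=(1+\sigma_n\theta_m(x))/2$, the left-hand side in the statement equals

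$$
\sum_\sigma\mathbb E\Big[\Psi(U,X,\sigma)\,2^{-N}\prod_{n=1}^{N-1}(1+z\sigma_{a_n}\sigma_n)\prod_{n<N}\big(1+\sigma_n\theta_m(X_n)\big)\Big].
$$

Let $m\to\infty$ and use (8). ∎

Now let $\xi$ be a bounded function with $\tilde\pi(\xi)=0$ and $\tilde\pi(\xi^2)=1$. Write $\xi_n=\xi(X_n)$, and define the polynomial

$$
F(z)=\mathbb E\Big[\sum_{n=0}^Tz^{d(n,I)}\xi_n\Big],\qquad z\in\mathbb C .
$$

The coefficient of $\xi_n$ depends on the future through $I$. The next proof removes this dependence by a factorization.

**Lemma 6.** *For $|z|<1$,*

$$
|F(z)|\le\frac{2t\,|1-z|}{\sqrt{1-|z|}} .
$$

*Proof.* Let $(e_n)_{n<N}$ be the standard basis of $\mathbb C^N$, and fix a square root of $1-z^2$. Define

$$
\Phi_0=e_0,\qquad \Phi_n=z\,\Phi_{a_n}+\sqrt{1-z^2}\,e_n .
$$

For the bilinear product $x\cdot y=\sum_ix_iy_i$, we have $\Phi_i\cdot\Phi_j=z^{d(i,j)}$. Indeed, by induction, $\Phi_n\cdot\Phi_n=z^2+(1-z^2)=1$, and $\Phi_n\cdot\Phi_j=z^{1+d(a_n,j)}$ for $j<n$.

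For the Hermitian norm, put $\Gamma=|1-z^2|/(1-|z|^2)\ge1$ and $j=d(0,n)$. Unrolling the recursion gives

$$
\|\Phi_n\|^2=|z|^{2j}+\Gamma(1-|z|^{2j})\le\Gamma\le\frac{|1-z|}{1-|z|},
$$

$$
\|\Phi_n-\Phi_0\|^2=|1-z^j|^2+|1-z^2|\sum_{i<j}|z|^{2i}\le4j\,|1-z| .
$$

Let $W=\sum_{n\le T}\xi_n\Phi_n$. The vector $\mathbf 1_{\{n\le T\}}\Phi_n$ is determined before $X_n$ is drawn, so the summands are martingale differences. Hence $\mathbb E[W]=0$ and $\mathbb E\|W\|^2\le\Gamma t$. Since $d(0,I)\le T$,

$$
|F(z)|=\big|\mathbb E[(\Phi_I-\Phi_0)\cdot W]\big|\le\sqrt{4t|1-z|}\,\sqrt{\Gamma t}.\qquad∎
$$

**Lemma 7.** *Let $G$ be holomorphic in the unit disc, and let $A,\eta>0$. Suppose that $|G(z)|\le A|1-z|/\sqrt{1-|z|}$ in the disc and that $|G-1|\le\eta$ on $[0,1/2]$. Then $\log(1/\eta)\le C(1+A^2)$.*

*Proof.* We may assume $\eta<1$. Put $R=\max(4,8A^2)$, $\beta=1-1/R$ and

$$
f(z)=\frac{G(\beta z)-1}{2\big(1+A\sqrt R\,(1-\beta z)\big)} .
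$$

In the disc, $y=A\sqrt R(1-\beta z)$ has positive real part, so $|1+y|\ge\max(1,|y|)$. Also $|G(\beta z)|\le|y|$. Therefore $|f|\le1$ in the disc, and $|f|\le\eta$ on $[0,1/2]$.

The two-constants theorem [14, Section 4.3] gives $|f(z)|\le\eta^{\psi(z)}$, where $\psi$ is the harmonic measure of $[0,1/2]$ in the disc slit along this segment. On the circle $|z|=3/4$, the function $\psi$ has a universal minimum $c_0>0$. Since $\beta\ge3/4$, Hadamard's three-circles theorem gives

$$
|f(\beta)|\le\eta^{\,c_0\log(1/\beta)/\log(4/3)}\le\eta^{\,c_0/R}.
$$

On the other hand, $|G(\beta^2)|\le A\sqrt{2/R}\le1/2$ and $A\sqrt R(1-\beta^2)\le2A/\sqrt R\le1$. Thus $|f(\beta)|\ge1/8$. Comparing the two bounds yields $\log(1/\eta)\le R\log(8)/c_0$. ∎

#### A.2.2 Proof of Theorem 2

**Part (i).** Run the original, untruncated sampler with the independent kernel. By Wald's identity, it visits a set $\mathsf A$ with probability at most $t\tilde\pi(\mathsf A)$. Taking $\mathsf A=\{\varrho>t\}$ gives

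$$
\tilde\pi\big((\varrho-t)^+\big)=\pi(\mathsf A)-t\tilde\pi(\mathsf A)\le\delta .
$$

Hence $t\ge M_\delta$.

**Part (ii).** Write $M=M_\delta$, $v=v_\delta$ and $w=\varrho\wedge M$. Set

$$
h=\lfloor\delta^{-1/6}\rfloor,\qquad N=h^6,\qquad\epsilon=h^{-5}.
$$

Then $\delta\le h^{-6}$ and $L\le6\log(2h)\le6h$. If $h^5\sqrt v<M$, part (i) already gives $\sqrt{vL}\le\sqrt6\,M\le\sqrt6\,t$. We may therefore assume $h^5\sqrt v\ge M$.

Take $\xi=(w-\tilde\pi(w))/\sqrt v$, so that $|\epsilon\xi|\le1$. Since $w=M$ wherever $\varrho>w$, the functions $\varrho-w$ and $w$ have nonnegative covariance under $\tilde\pi$. Thus

$$
\mu:=\pi(\xi)=\operatorname{Cov}_{\tilde\pi}(\varrho,w)/\sqrt v\ge\sqrt v .
$$

Fix $z\in[0,1/2]$ and apply Lemma 5 with $g=\epsilon\xi$ and $\Psi=s_I$. Under $Q_{z,\theta_m}$, the mean of $\theta_m(X_I)$ is within $2\delta+2t/N$ of $\pi(\theta_m)$. In the limit,

$$
\Big|\mathbb E\Big[s_I\prod_{n<N}(1+\epsilon s_n\xi_n)\Big]-\epsilon\mu\Big|\le2\delta+\frac{2t}N\le4t\,h^{-6}.\tag{9}
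$$

Expand the product as $\sum_J\epsilon^{|J|}W_J$, where $J\subset[0:N-1]$ and $W_J=\prod_{n\in J}s_n\xi_n$. Let $\mathcal F_{n-1}$ be generated by $U$, $s_0$, all the $\omega_i$, and $X_0,\dots,X_{n-1}$. Then $s_n$ is $\mathcal F_{n-1}$-measurable, while $\xi_n$ is independent of $\mathcal F_{n-1}$, with mean zero and variance one. Conditioning successively from the largest index down shows that the $W_J$ are orthonormal. There are three kinds of terms.

- If $|J|\in\{0,2\}$, then $s_IW_J$ changes sign with $s_0$, so its mean is zero.
- The terms with $|J|=1$ contribute $\epsilon F(z)$. For $n\le T$ this follows from (8). Indices $n>T$ contribute nothing, because $\mathbf 1_{\{T<n\}}s_Is_n$ is $\mathcal F_{n-1}$-measurable.
- The sum of the terms with $|J|\ge3$ has squared $L^2$ norm $\sum_{j\ge3}\binom Nj\epsilon^{2j}\le(N\epsilon^2)^3=h^{-12}$. It contributes at most $h^{-6}$ in absolute value.

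Dividing (9) by $\epsilon$, we obtain

$$
|F(z)-\mu|\le5t/h\qquad\text{for all }z\in[0,1/2].
$$

By Lemma 6, we can apply Lemma 7 to $G=F/\mu$, with $A=2t/\mu$ and $\eta=5t/(h\mu)$. This gives

$$
\log h\le\log(5t/\mu)+C(1+t^2/\mu^2)\le C(1+t^2/v).
$$

Since $L\le6\log(2h)$, it follows that $vL\le C(v+t^2)$. Finally, $v\le M\le t\le t^2$ by part (i). Hence $vL\le Ct^2$.

**Part (iii).** For the original sampler under $Q_{1/2,\theta}$, the mean of $\theta$ at the output is within $2\delta$ of $\pi(\theta)$ from every starting point $x$. Multiply by $\theta(x)$ and integrate with respect to $\tilde\pi$. Since $\tilde\pi(\theta)=0$, the sampler truncated at any $N$ satisfies

$$
\big|\mathbb E^{Q_{1/2,\theta}}_{\tilde\pi}[\theta(X_0)\theta(X_I)]\big|\le2\delta+2t/N .
$$

Apply Lemma 5 with $g=0$ and $\Psi=s_0s_I$. By (8) and Jensen's inequality,

$$
2\delta+2t/N\ge\mathbb E\big[2^{-d(0,I)}\big]\ge2^{-(t-1)} .
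$$

Letting $N\to\infty$ gives $t\ge\log_2(1/\delta)$. ∎
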